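# A Short Proof of the Error Bound Theorem for Vector-Valued Functions on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk and Kruger estimated the error bound modulus of a function from a metric space to a normed space, ordered by a proper closed convex cone with nonempty interior, by its uniform strict upper and lower slopes. We give a short self-contained proof of their theorem, using only the distance from a point to a ball and Cantor's intersection theorem. The lower estimate still requires a complete domain and lower semicontinuity, but the boundedness assumption is removed.

2000 Mathematics Subject Classification. 49J52, 49J53, 58C06.

Key words. Variational analysis, error bounds, slope, ordering cone.

## 1. Introduction

An error bound estimates the distance to the solution set of an inequality by the amount by which the inequality is violated. For real-valued functions on complete metric spaces, such bounds are well understood in terms of slopes; see Ioffe [11], Azé & Corvellec [1], and [5, 9, 12]. For functions with values in an ordered normed space, Bednarczuk & Kruger first studied the slopes of a scalar residual [2]. They then introduced lower and upper slopes, defined directly by the ordering cone [3]. Their main result [3, Theorem 4.2] places the error bound modulus between the uniform strict versions of these two slopes.

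The substantial half of that result is the lower estimate. Its proof in [3] applies the vector variational principle of Bednarczuk & Zagrodny [4]. This requires the function to be bounded below with respect to the cone, a direction to be chosen in the cone, and a vector notion of approximate minimality to be verified. The comparison with the slope of the residual [3, Corollary 4.3] is then deduced from the theorem.

In this note the comparison comes first. It holds pointwise, without completeness or semicontinuity, and follows from the formula for the distance from a point to a ball. What remains is a short argument with nested closed sets, which we give in full. No result of [2, 3, 4] is needed, and we use no separation theorem or auxiliary scalarizing functional. The argument also treats all directions in the cone at once, a point that needs attention in the original proof (Remark 4.2).

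The closest earlier work is that of Ha [10], who expressed the slopes of [3] through the Hiriart-Urruty signed distance and applied them to error bounds. Our key inequality, Proposition 3.1(ii), can also be derived from the sublinearity of that distance. For points outside the solution set, it follows as well from Uderzo's formula for the excess of a ball over a cone [13, Lemma 2.1]. Our contribution is its direct proof and the resulting short route to the theorem. The nested sets are those of the classical proof of Ekeland's principle [7, 8] (see also [6]), and the localization step is the usual one of the scalar theory [5, 11].

Section 2 fixes the setting. Section 3 recalls the slopes and proves the key inequality. Section 4 contains the theorem and the resulting criteria.

Throughout, $X$ is a metric space and $Y$ is a real normed space with closed unit ball $\mathbb B$. We write $d(x,A)$ for the distance from a point to a set, and $\alpha^+=\max(\alpha,0)$. We use the conventions $\inf\emptyset=+\infty$, $\sup\emptyset=0$, and $\alpha/0=+\infty$ for $\alpha>0$.

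## 2. Definitions

The definitions in this section and the next are those of [2, 3].

Let $C\subset Y$ be a closed convex cone with $\operatorname{int}C\ne\emptyset$ and $\{0\}\ne C\ne Y$. Then $C+C\subset C$ and $0\notin\operatorname{int}C$. Put
$$
\overset{\circ}{C}:=\{c\in\operatorname{int}C\mid d(c,\operatorname{bd}C)=1\}.
$$
The open unit ball centred at a point $c\in\overset{\circ}{C}$ is connected and misses $\operatorname{bd}C$, so it lies in $C$. Since $C$ is closed,
$$
\overset{\circ}{C}+\mathbb B\subset C. \tag{1}
$$

Fix $f:X\to Y$ and $\bar x\in X$, and let $\bar y:=f(\bar x)$. The *sublevel set*, the *truncated function* and the *residual* are
$$
S:=\{x\in X\mid \bar y-f(x)\in C\},\qquad
F(x):=\begin{cases}f(x)&\text{if }x\notin S,\\ \bar y&\text{if }x\in S,\end{cases}\qquad
g(x):=d(\bar y-f(x),C).
$$
In [3] they are denoted by $S_{\bar y}(f)$, $f_{\bar y}$ and $f^+_{\bar y}$. Note that $\bar x\in S$ and that $g$ vanishes exactly on $S$. The vector $\bar y-F(x)$ equals $0$ when $x\in S$ and lies outside $C$ otherwise. Hence, for all $x\in X$,
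$$
g(x)=d(\bar y-F(x),C)\qquad\text{and}\qquad \bar y-F(x)\notin\operatorname{int}C. \tag{2}
$$

The function $F$ is *$C$-lower semicontinuous* if, for every $x\in X$ and $\varepsilon>0$, one has $F(u)\in F(x)+\varepsilon\mathbb B+C$ for all $u$ near $x$. It is *$C$-bounded* if $F(X)\subset M+C$ for some bounded set $M$.

The function $f$ has the *error bound property* at $\bar x$ if there is a $\kappa>0$ such that $d(x,S)\le\kappa g(x)$ for all $x$ near $\bar x$. This is equivalent to the positivity of the *error bound modulus*
$$
\operatorname{Er}f(\bar x):=\liminf_{x\to\bar x,\ x\notin S}\frac{g(x)}{d(x,S)}.
$$

## 3. Slopes of vector-valued functions

**3.1. Uniform strict slopes.** For $x\notin S$, so that $F(x)=f(x)$, set
$$
\begin{aligned}
\sigma^-(x)&:=\sup_{u\ne x}\ \sup\Big\{r\ge0\ \Big|\ \frac{F(x)-F(u)}{d(u,x)}\in C+r\overset{\circ}{C}\Big\},\\
\sigma^+(x)&:=\sup_{u\ne x}\ \inf\Big\{r\ge0\ \Big|\ \frac{F(u)-F(x)}{d(u,x)}\in C+r\mathbb B\Big\}
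=\sup_{u\ne x}\frac{d(F(u)-F(x),C)}{d(u,x)}.
\end{aligned}
$$
The *uniform strict lower* and *upper slopes* of $f$ at $\bar x$ are
$$
{}^{\pm}\overline{|\nabla f|}^{\diamond}(\bar x):=\liminf_{x\to\bar x,\ g(x)\downarrow0}\sigma^\pm(x)
=\sup_{\delta>0}\ \inf\{\sigma^\pm(x)\mid d(x,\bar x)<\delta,\ 0<g(x)<\delta\}.
$$

**3.2. Comparison with the residual.** The quantities in these definitions bound the decrease of $g$ from above and from below.

**Proposition 3.1.** *Let $x,u\in X$.*

(i) $g(x)-g(u)\le d(F(u)-F(x),C)$. *In particular, $g$ is lower semicontinuous if $F$ is $C$-lower semicontinuous.*

(ii) *If $t\ge0$ and $F(x)-F(u)\in C+t\overset{\circ}{C}$, then $g(x)-g(u)\ge t$.*

*Proof.* (i) Since $C+C\subset C$, the function $d(\cdot,C)$ is subadditive. Apply this to the sum of $\bar y-F(u)$ and $F(u)-F(x)$, and use (2). In particular, $F(u)\in F(x)+\varepsilon\mathbb B+C$ implies $g(u)\ge g(x)-\varepsilon$.

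(ii) Take any $c\in C$ and put $p:=c+F(x)-F(u)$ and $b:=\bar y-F(u)$. By (1), the ball $p+t\mathbb B$ lies in $C$. By (2), $b$ is not an interior point of this ball, so $\|b-p\|\ge t$. Therefore
$$
g(u)=d(b,C)\le d(b,\,p+t\mathbb B)=\|b-p\|-t=\|\bar y-F(x)-c\|-t.
$$
Taking the infimum over $c\in C$ gives $g(u)\le g(x)-t$. ■

## 4. Criteria in terms of slopes

**4.1. Main criterion.** The following theorem is [3, Theorem 4.2], with the assumption that $F$ is $C$-bounded removed from part (ii).

**Theorem 4.1.** (i) $\operatorname{Er}f(\bar x)\le{}^{+}\overline{|\nabla f|}^{\diamond}(\bar x)$.

(ii) *If $X$ is complete and $F$ is $C$-lower semicontinuous (or, more generally, $g$ is lower semicontinuous), then* $\operatorname{Er}f(\bar x)\ge{}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)$.

*Proof.* (i) Let $x\notin S$. For $u\in S$ we have $d(F(u)-F(x),C)=g(x)$. Restricting the supremum in $\sigma^+(x)$ to such $u$ gives $g(x)/d(x,S)\le\sigma^+(x)$. Now pass to the lower limit.

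(ii) By Proposition 3.1(i), $g$ is lower semicontinuous under either hypothesis. We may assume that $\operatorname{Er}f(\bar x)<\infty$. Let $\gamma>\operatorname{Er}f(\bar x)$ and $\delta>0$, and choose $x_0$ with $d(x_0,\bar x)<\delta$ and $g(x_0)<\gamma d(x_0,S)$.

For $x\in X$, the set
$$
T(x):=\{u\in X\mid g(u)+\gamma d(u,x)\le g(x)\}
$$
is closed and contains $x$. By the triangle inequality, $T(u)\subset T(x)$ whenever $u\in T(x)$. Since $g\ge0$, we can successively choose $x_n\in T(x_{n-1})$ with $g(x_n)<\inf_{T(x_{n-1})}g+1/n$. Every $u\in T(x_n)\subset T(x_{n-1})$ then satisfies
$$
\gamma d(u,x_n)\le g(x_n)-g(u)<1/n.
$$
Thus the nested closed sets $T(x_n)$ have diameters tending to $0$. By completeness, they have exactly one common point $w$. As $T(w)$ is contained in each of them, $T(w)=\{w\}$, that is,
$$
g(w)-g(u)<\gamma d(u,w)\quad\text{for all }u\ne w. \tag{3}
$$

Since $w\in T(x_0)$ and $\bar x\in S$,
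$$
g(w)+\gamma d(w,x_0)\le g(x_0)<\gamma d(x_0,S)<\gamma\delta.
$$
Hence $d(w,x_0)<d(x_0,S)$, so $w\notin S$, and
$$
0<g(w)<\gamma\delta,\qquad d(w,\bar x)<2\delta. \tag{4}
$$

If $u\ne w$, $r\ge0$ and $(F(w)-F(u))/d(u,w)\in C+r\overset{\circ}{C}$, then Proposition 3.1(ii) and (3) give
$$
r\,d(u,w)\le g(w)-g(u)<\gamma\,d(u,w).
$$
So $\sigma^-(w)\le\gamma$. Since $\delta>0$ is arbitrary, (4) yields ${}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)\le\gamma$. It remains to let $\gamma\downarrow\operatorname{Er}f(\bar x)$. ■

**Remark 4.2.** The proof in [3] fixes one $c\in\overset{\circ}{C}$ and finds a point $w$, depending on $c$, at which the quotients $(F(w)-F(u))/d(u,w)$ avoid $C+\gamma c$. From this it concludes that $\sigma^-(w)\le\gamma$; see [3, (27)]. The inference is valid if $\overset{\circ}{C}\subset c+C$, but such a $c$ need not exist.

For example, let $Y=\mathbb R^3$ with the maximum norm and $C=\{y\mid y_3\ge|y_1|,\ y_3\ge2|y_2|\}$. The points $(\pm1,0,3)$ belong to $\overset{\circ}{C}$, and every $c\in\overset{\circ}{C}$ has $c_3\ge3$. So, whatever $c$ is, one of these two points, say $v$, lies outside the closed set $c+C$. For $r>\gamma$ close to $\gamma$, the vector $rv$ then avoids $C+\gamma c$ although it belongs to $C+r\overset{\circ}{C}$. The proof above does not meet this difficulty, because $w$ is constructed without choosing a direction.

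**4.2. Error bound criteria.** The same argument covers the *uniform strict slope* of [2],
$$
\overline{|\nabla f|}^{\diamond}(\bar x):=\liminf_{x\to\bar x,\ g(x)\downarrow0}\sigma(x),\qquad\text{where}\quad
\sigma(x):=\sup_{u\ne x}\frac{(g(x)-g(u))^+}{d(u,x)}.
$$
Part (i) below is [3, Corollary 4.3] without its completeness, semicontinuity and boundedness assumptions. Part (ii) is the known characterization of the modulus from [2].

**Corollary 4.3.** (i) ${}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)\le\overline{|\nabla f|}^{\diamond}(\bar x)\le{}^{+}\overline{|\nabla f|}^{\diamond}(\bar x)$.

(ii) *If $X$ is complete and $g$ is lower semicontinuous, then* $\operatorname{Er}f(\bar x)=\overline{|\nabla f|}^{\diamond}(\bar x)$.

*Proof.* (i) Proposition 3.1 gives $\sigma^-(x)\le\sigma(x)\le\sigma^+(x)$ for every $x\notin S$.

(ii) Restricting $u$ to $S$ gives $g(x)/d(x,S)\le\sigma(x)$ for $x\notin S$, and hence the inequality "$\le$". In the proof of Theorem 4.1(ii), inequality (3) gives $\sigma(w)\le\gamma$, which together with (4) yields the reverse inequality. ■

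Thus positivity of the uniform strict upper slope is always necessary for the error bound property. When $X$ is complete and $g$ is lower semicontinuous, positivity of the uniform strict lower slope is sufficient, and positivity of the uniform strict slope is necessary and sufficient.

## 5. Conclusion

The order structure enters the lower estimate of the error bound modulus through one observation: a ball contained in the cone forces the residual to decrease by at least its radius. On a complete metric space with a lower semicontinuous residual, this observation and a nested sequence of closed sets prove the estimate. Neither a vector variational principle nor $C$-boundedness is required.
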